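# Exact Performance Error of Sparse Markov Decision Processes and Its Decay under Action Discretization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the performance error of a sparse Markov decision process (MDP), that is, the return lost through causal sparse Tsallis entropy regularization. With $n$ actions, discount factor $\gamma$ and regularization coefficient $\alpha$, the known bound is $\frac{\alpha}{1-\gamma}\frac{n-1}{2n}$. We first show that the worst-case error is given exactly by a one-dimensional Bellman equation, for every $n$ and $\gamma$ and for a class of regularizers containing all Tsallis entropies of index $q>1$. For a sparse MDP with $\gamma\ge\frac34+\frac1n$, it equals $\frac{\alpha\gamma}{1-\gamma}\frac{n-1}{2n}-\frac{\alpha}{n-1}$. We then prove that, when the actions discretize a continuous problem, the error tends to zero with $\alpha$ fixed, whereas the error of a soft MDP does not. For $k$-dimensional actions and nondegenerate smooth optima, the rate is $n^{-2/(k+2)}$. We obtain its exact constant, the size of the supporting set and the limiting multi-modal policy, together with upper and lower bounds of matching order over classes of problems.

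## I. Introduction

Markov decision processes (MDPs) are the standard model for planning and reinforcement learning under uncertainty. An MDP always has a deterministic optimal policy, but a policy which keeps several good actions available is often preferable for exploration and robustness. Such a policy is usually obtained by adding an entropy bonus to the reward. The bonus changes the objective, so it is important to know how much return is lost.

The Shannon entropy leads to a soft MDP, whose policy gives positive probability to every action. Lee, Choi and Oh [1] introduced the sparse MDP, which uses the Tsallis entropy of index two and whose policy is a sparsemax distribution [2]. They proved [1, Theorem 4] that its performance error with $n$ actions satisfies

$$
0\le \mathcal E\le \frac{\alpha}{1-\gamma}\,\frac{n-1}{2n}. \tag{1}
$$

The corresponding bound for a soft MDP grows like $\log n$. They therefore recommended sparse MDPs for finely discretized continuous action spaces.

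Later work developed learning algorithms for sparse MDPs [3] and extended (1) to other Tsallis indices [4] and to general regularizers [5], [6]. These extensions bound the error by the range of the regularizer times $\alpha/(1-\gamma)$, which gives (1) again for a sparse MDP. Müller and Cayci [7] showed that, for a fixed finite MDP, the error of Shannon regularization decays exponentially in $1/\alpha$, and they also studied other convex potentials. To our knowledge, neither the exact worst case behind (1) nor the behavior of the sparse error under refinement at fixed $\alpha$ has been determined.

In this paper, we answer both questions. We first replace (1) by the exact worst-case error, with no additional assumption. We then give a bound in terms of the action gaps which contains (1) and is optimal within a factor of two for every gap profile. Finally, we show that the error of a discretized continuous problem vanishes as $n$ grows, although (1) increases to a positive constant. The leading term of the error and the limiting policy are given by a second regularized MDP, which lives on the optimal actions and has a different Tsallis index.

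Several ingredients have precedents. Mohammadpour, Frejinger and Bacon [8] observed that regularized policies are drawn toward states with a large entropy bonus, and our lower bounds exploit this effect. The exponent $2/(k+2)$ and the truncated parabola behind it are known in quadratically regularized optimal transport [9]–[11]. Weighting several optima by their local volumes is classical for Gibbs measures [12]. In an MDP, these local effects are coupled through the transitions, and the lost return must be separated from the regularization term.

## II. Background

### A. Markov Decision Processes

An MDP has a finite state space $\mathcal S$, an action space $\mathcal A$ of size $n\ge2$, an initial distribution $d$, transition probabilities $T(s'|s,a)$, a discount factor $\gamma\in(0,1)$ and real rewards $r(s,a)$. We write

$$
T_ax(s)=\sum_{s'}T(s'|s,a)x(s'),\qquad 
\mathbb E_\pi[f]=\mathbb E\Big[\sum_{t\ge0}\gamma^tf(s_t,a_t)\,\Big|\,\pi,d,T\Big].
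$$

The return of a policy is $J(\pi)=\mathbb E_\pi[r]$, its transition matrix is $T_\pi$, and the optimal value function is $V^*$.

For $v\in\mathbb R^{\mathcal S}$, let $\Delta_v(s,a)=v(s)-r(s,a)-\gamma T_av(s)$. Telescoping gives the standard identity

$$
d^\top v-J(\pi)=\mathbb E_\pi[\Delta_v]. \tag{2}
$$

The numbers $\Delta_{V^*}(s,a)\ge0$ are called the *action gaps*.

### B. Regularized Markov Decision Processes

Let $\mathcal P$ be the probability simplex on $\mathcal A$, with vertices $e_a$ and uniform distribution $u$. A *penalty* is a strictly convex function $\Omega$ on $\mathcal P$ which has minimum zero and is the restriction of a $C^1$ function. Up to an additive constant, the negative of every Tsallis entropy with index $q>1$ is a penalty.

For $\alpha>0$, the regularized MDP maximizes $\mathbb E_\pi[r(s,a)-\alpha\Omega(\pi(\cdot|s))]$. Its Bellman equation is

$$
V^\Omega(s)=\max_{p\in\mathcal P}\big[p^\top Q^\Omega(s,\cdot)-\alpha\Omega(p)\big],\qquad Q^\Omega(s,a)=r(s,a)+\gamma T_aV^\Omega(s). \tag{3}
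$$

The right side is a monotone $\gamma$-contraction. Hence (3) has a unique solution, and the unique maximizers form a policy $\pi^\Omega$ which is optimal from every state and has regularized value $V^\Omega$ [1], [5]. The *performance error* is

$$
\mathcal E=d^\top V^*-J(\pi^\Omega).
$$

The sparse MDP uses the bonus $\frac12(1-\|p\|_2^2)=h-\Omega^{sp}(p)$, where

$$
\Omega^{sp}(p)=\tfrac12\|p-u\|_2^2=\tfrac12\big(\|p\|_2^2-\tfrac1n\big),\qquad h=\frac{n-1}{2n}.
$$

The constant $h$ does not affect the policy. Thus the sparse optimal policy $\pi^{sp}$ is $\pi^\Omega$ for $\Omega=\Omega^{sp}$, and (1) reads $\mathcal E\le\alpha h/(1-\gamma)$.

We use the sparsemax operation in the form

$$
\psi(z)=\min_{p\in\mathcal P}\big[p^\top z+\alpha\Omega^{sp}(p)\big], \tag{4}
$$

which is $\alpha h-\alpha\,\mathrm{spmax}(-z/\alpha)$ in the notation of [1]. The function $\psi$ is symmetric and monotone, and $\psi(z+c\mathbf 1)=\psi(z)+c$. By the Karush–Kuhn–Tucker (KKT) conditions, the minimizer is

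$$
p_a=(\tau-z_a)_+/\alpha, \tag{5}
$$

where the threshold $\tau$ is determined by $\sum_ap_a=1$ [2].

## III. Worst-Case Performance Error

Let $\mathcal E_{\max}$ be the supremum of $\mathcal E$ over all MDPs with given $n$, $\gamma$, $\alpha$ and $\Omega$.

### A. Worst-Case Bellman Equation

For $m\in[0,1]$, $p\in\mathcal P$ and $a\in\mathcal A$, put

$$
\phi(m,p,a)=(1-m)\Omega(p)+\nabla\Omega(p)^\top(e_a-p).
$$

We define an operator on continuous functions $f:[0,1]\to\mathbb R$ by

$$
(\mathcal Wf)(m)=\max_{p\in\mathcal P,\;a\in\mathcal A}\big[\phi(m,p,a)+\gamma f(mp_a)\big]. \tag{6}
$$

**Lemma 1.** The operator $\mathcal W$ is a monotone $\gamma$-contraction on $C[0,1]$. It has a unique fixed point $F$, and $f\le\mathcal Wf$ implies $f\le F$.

**Theorem 1.** For every penalty $\Omega$, every $n\ge2$ and every $\gamma\in(0,1)$,

$$
\mathcal E_{\max}=\alpha F(1).
$$

The supremum is unchanged if only deterministic transitions are allowed.

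Both statements are proved in Appendix A-A. Intuitively, $m$ is the probability that the regularized policy has so far followed an optimal policy. The term $m\Omega(p)$ accounts for the penalty it pays while doing so, which the proof of (1) discards.

### B. Closed Form for Sparse Markov Decision Processes

For a sparse MDP, the maximization in (6) reduces to one scalar. Let $G$ be the unique continuous solution of

$$
G(m)=\min_{0\le x\le1}\Big[(1-x)^2+m\big(x-\tfrac1n\big)^2+\gamma G(mx)\Big],\qquad m\in[0,1]. \tag{7}
$$

**Theorem 2.** For a sparse MDP and all $n\ge2$ and $\gamma\in(0,1)$,

$$
\mathcal E_{\max}=\frac{\alpha h}{1-\gamma}-\frac{\alpha G(1)}{4h}\;\le\;\frac{1+\gamma}{2}\cdot\frac{\alpha h}{1-\gamma}. \tag{8}
$$

If $\gamma\ge\frac34+\frac1n$, then

$$
\mathcal E_{\max}=\frac{\alpha\gamma}{1-\gamma}\,\frac{n-1}{2n}-\frac{\alpha}{n-1}, \tag{9}
$$

and this value is attained by a deterministic MDP with three states.

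Appendix A-B contains the proof. For example, when $\gamma=0.9$ and $n=9$, the bound (1) is $40\alpha/9$ and the exact worst case is $31\alpha/8$.

Theorem 2 shows that (1) is never tight. It also shows that no bound depending only on $n$, $\gamma$ and $\alpha$ can have a smaller order. A qualitative improvement must therefore use the action gaps.

## IV. Performance Error Bounds from Action Gaps

The usual argument compares the regularized policy with an optimal policy, as in [7, Proposition 2.3]. We instead compare it with a policy which spreads over nearly optimal actions.

**Lemma 2.** For every $v\in\mathbb R^{\mathcal S}$,

$$
d^\top v-J(\pi^{sp})\le\frac{1}{1-\gamma}\max_s\psi\big(\Delta_v(s,\cdot)\big).
$$

Given $0=\delta_1\le\dots\le\delta_n$, let $\mathfrak M(\delta)$ be the class of MDPs in which, at every state, the $j$th smallest action gap is at most $\delta_j$ for all $j$.

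**Theorem 3.** For a sparse MDP and every profile $\delta$,

$$
\frac{\psi(\delta)}{2(1-\gamma)}\le\sup_{\mathfrak M(\delta)}\mathcal E\le\frac{\psi(\delta)}{1-\gamma}.
$$

The proofs are in Appendix A-C. Taking $p$ uniform on the best $j$ actions in (4) gives

$$
\psi(\delta)\le\min_{1\le j\le n}\Big[\delta_j+\frac\alpha2\Big(\frac1j-\frac1n\Big)\Big]. \tag{10}
$$

The choice $j=1$ is exactly (1). In general, the error is small as soon as the *number* of nearly optimal actions is large, even if they form a negligible fraction of the action space.

## V. Performance Error under Action Discretization

A *continuous problem* has a finite state space and the action space $[0,1]^k$, with $r$ and $T$ continuous in the action. Let $\bar V$ be its optimal value function and let $\bar\Delta=\Delta_{\bar V}\ge0$.

We divide the cube into $n=N^k$ equal subcubes and let $\mathcal A_n$ be the set of their centers. The sparse MDP on $\mathcal A_n$ has optimal policy $\pi_n^{sp}$ and performance error $\mathcal E_n$. We also consider the total error $\bar{\mathcal E}_n=d^\top\bar V-J(\pi_n^{sp})$, which includes the loss from discretization. By (2),

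$$
0\le\bar{\mathcal E}_n-\mathcal E_n\le\frac1{1-\gamma}\max_s\min_{a\in\mathcal A_n}\bar\Delta(s,a). \tag{11}
$$

All limits below are taken as $N\to\infty$ with $\alpha$ and $\gamma$ fixed.

### A. Comparison to Soft Markov Decision Processes

**Theorem 4.** For every continuous problem, $\mathcal E_n\to0$ and $\bar{\mathcal E}_n\to0$. In contrast, the error of the soft MDP on $\mathcal A_n$ satisfies

$$
\liminf_{n\to\infty}\mathcal E_n^{soft}\ge e^{-R/\alpha}\sum_sd(s)\int_{[0,1]^k}\bar\Delta(s,a)\,da,\qquad R=\frac{\max r-\min r}{1-\gamma}.
$$

See Appendix A-D for the proof. The right side is positive unless every action is optimal at every possible initial state. Apart from that case, $\mathcal E_n/\mathcal E_n^{soft}\to0$. This compares the errors themselves on a given problem, whereas [1] compares their upper bounds.

### B. Exact Rate, Limiting Policy and Supporting Set

Let $\mathcal M(s)$ be the set of optimal actions of the continuous problem at $s$.

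**Assumption 1.** There is $\beta>0$ with the following property. Each $\mathcal M(s)$ is finite, and for each $\bar a\in\mathcal M(s)$,

$$
\bar\Delta(s,\bar a+y)=g_{s,\bar a}(y)+o(\|y\|^\beta)\qquad\text{as }y\to0\text{ in }C_{\bar a}.
$$

Here $C_{\bar a}$ is the cone of feasible directions of the cube at $\bar a$. The function $g_{s,\bar a}$ is continuous on $C_{\bar a}$, positive away from the origin and positively homogeneous of degree $\beta$.

Smooth interior optima with nonsingular Hessians have $\beta=2$. Optima at corners with nonzero slope in every coordinate, as in bang-bang control, have $\beta=1$. We put

$$
\sigma=\frac{\beta}{k+\beta},\qquad \lambda_{s,\bar a}=\mathrm{vol}\{y\in C_{\bar a}:g_{s,\bar a}(y)\le1\}.
$$

For $x\in\mathbb R^{\mathcal S}$, define

$$
\Phi(x)(s)=\min_{\mu}\sum_{\bar a\in\mathcal M(s)}\left[\frac{\mu_{\bar a}^{1+\sigma}}{(1+\sigma)(\sigma\lambda_{s,\bar a})^\sigma}+\gamma\mu_{\bar a}T_{\bar a}x(s)\right], \tag{12}
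$$

where $\mu$ ranges over probability distributions on $\mathcal M(s)$. This is a monotone $\gamma$-contraction with $\Phi(0)>0$, so it has a unique fixed point $w$, and $w>0$. Let $\pi^\infty(\cdot|s)$ be the unique minimizer in (12) at $x=w$.

**Theorem 5.** Under Assumption 1, the following hold.

1. The errors satisfy
$$
\mathcal E_n\sim\bar{\mathcal E}_n\sim(1-\sigma)\,d^\top w\,\Big(\frac\alpha n\Big)^{\sigma}.
$$
2. For every $s$, the distribution $\pi_n^{sp}(\cdot|s)$ converges weakly to $\pi^\infty(\cdot|s)$.
3. The supporting set $S_n(s)$ of $\pi_n^{sp}(\cdot|s)$ satisfies
$$
|S_n(s)|\sim n^\sigma\sum_{\bar a\in\mathcal M(s)}\lambda_{s,\bar a}^{\sigma}\Big(\frac{\alpha\,\pi^\infty(\bar a|s)}{\sigma}\Big)^{1-\sigma}.
$$

The theorem is proved in Appendix A-E. Equation (12) is the Bellman equation of an MDP on the optimal actions with a weighted Tsallis regularizer of index $1+\sigma$. In particular, $\pi^\infty$ does not depend on $\alpha$.

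The vanishing of the error need not destroy multi-modality. If the optimal actions at $s$ have the same transition probabilities, then $\pi^\infty(\bar a|s)$ is proportional to $\lambda_{s,\bar a}$, so all of them are retained.

As a special case, suppose that each state has a unique interior optimal action, near which $\bar\Delta(s,\cdot)$ is $C^2$ with positive definite Hessian $H_s$ at that action. Let $\rho^*$ be the discounted state visitation of the optimal policy and $c_k$ the volume of the Euclidean unit ball. Then $\lambda_{s,\bar a}=2^{k/2}c_k(\det H_s)^{-1/2}$, and Theorem 5 gives

$$
\mathcal E_n\sim\frac{k}{2(k+4)}\sum_s\rho^*(s)\left(\frac{(k+2)\,\alpha\sqrt{\det H_s}}{c_k\,n}\right)^{2/(k+2)}.
$$

### C. Uniform Error Bounds

The same rate holds uniformly under a one-sided condition which allows degenerate optima. For $\beta,L>0$, let $\mathfrak C(\beta,L)$ be the class of continuous problems in which every state $s$ has an action $\bar a_s$ with

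$$
\bar\Delta(s,a)\le L\|a-\bar a_s\|_\infty^\beta\quad\text{for all }a.
$$

Any problem whose rewards and transitions are Lipschitz in the action belongs to such a class with $\beta=1$.

**Theorem 6.** Let $\sigma=\beta/(k+\beta)$ and

$$
B_n=\frac{L^{1-\sigma}}{(1-\gamma)(1+\sigma)}\Big(\frac{\alpha}{\sigma n}\Big)^\sigma.
$$

Then

$$
\big(\max\{\gamma,\tfrac12\}-o(1)\big)B_n\le\sup_{\mathfrak C(\beta,L)}\mathcal E_n\le\sup_{\mathfrak C(\beta,L)}\bar{\mathcal E}_n\le(1+o(1))B_n.
$$

The proof is given in Appendix A-F. The upper bound does not depend on the number of states, and the two leading constants agree as $\gamma\to1$.

## VI. Conclusion

We have determined the worst-case performance error of a sparse MDP for every discount factor and number of actions, with a closed form when $\gamma\ge\frac34+\frac1n$. We have also shown that refining a continuous action space drives the error to zero without any annealing of $\alpha$. Under Assumption 1, we found the exact leading term of the error, the limiting policy and the size of the supporting set. Over the class $\mathfrak C(\beta,L)$, the rate is exact, while the leading constant is determined only up to the factor $\max\{\gamma,\frac12\}$.

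## Appendix A

### A. Worst-Case Bellman Equation

*Proof of Lemma 1.* The bracket in (6) is jointly continuous and $\mathcal P\times\mathcal A$ is compact, so $\mathcal W$ maps $C[0,1]$ into itself. It is monotone and satisfies $\mathcal W(f+c)=\mathcal Wf+\gamma c$ for constants $c$. Hence it is a $\gamma$-contraction in the supremum norm and has a unique fixed point $F$. If $f\le\mathcal Wf$, then $f\le\mathcal W^jf\to F$. ∎

*Proof of Theorem 1.* For a given MDP, let $D=(V^*-V^\Omega)/\alpha$. Let $Y(s)\ge0$ be the expected discounted sum of $\Omega(\pi^\Omega(\cdot|s_t))$ under $\pi^\Omega$, starting from $s$. The unregularized value of $\pi^\Omega$ is $V^\Omega+\alpha Y$, so

$$
\mathcal E=\alpha\,d^\top(D-Y). \tag{13}
$$

*Upper bound.* Fix $s$. Let $p=\pi^\Omega(\cdot|s)$ and let $a$ be an optimal action of the unregularized MDP at $s$. The first-order condition for (3) in the direction $e_a-p$ is

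$$
\big(Q^\Omega(s,\cdot)-\alpha\nabla\Omega(p)\big)^\top(e_a-p)\le0.
$$

It implies

$$
V^\Omega(s)\ge Q^\Omega(s,a)-\alpha\big[\Omega(p)+\nabla\Omega(p)^\top(e_a-p)\big].
$$

Subtracting this from $V^*(s)=r(s,a)+\gamma T_aV^*(s)$ gives

$$
D(s)\le\Omega(p)+\nabla\Omega(p)^\top(e_a-p)+\gamma T_aD(s).
$$

Since $Y\ge0$, we also have

$$
Y(s)=\Omega(p)+\gamma\sum_{a'}p_{a'}T_{a'}Y(s)\ge\Omega(p)+\gamma p_aT_aY(s).
$$

Define the continuous function $f(m)=\max_s[D(s)-mY(s)]$. For $m\in[0,1]$, the last two inequalities yield

$$
D(s)-mY(s)\le\phi(m,p,a)+\gamma T_a(D-mp_aY)(s)\le\phi(m,p,a)+\gamma f(mp_a).
$$

Thus $f\le\mathcal Wf$. Lemma 1 and (13) give $\mathcal E\le\alpha f(1)\le\alpha F(1)$.

*Lower bound.* Set $m_0=1$. Recursively, let $(p^t,a_t)$ attain the maximum in $(\mathcal WF)(m_t)$ and set $m_{t+1}=m_tp^t_{a_t}$. With

$$
\ell_t=\Omega(p^t)+\nabla\Omega(p^t)^\top(e_{a_t}-p^t),
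$$

iteration of $F=\mathcal WF$ gives

$$
F(1)=\sum_{t\ge0}\gamma^t\big[\ell_t-m_t\Omega(p^t)\big]. \tag{14}
$$

For $K\ge1$, consider an MDP with states $0,\dots,K$ which starts at $0$. State $K$ is absorbing with zero rewards. At a state $t<K$, action $a_t$ leads to $t+1$ and every other action leads to $K$. Define $v(K)=0$ and $v(t)=\gamma v(t+1)-\alpha\ell_t$. The rewards are $r(t,a_t)=0$ and

$$
r(t,a)=\gamma v(t+1)+\alpha\nabla\Omega(p^t)^\top(e_a-e_{a_t})\qquad(a\ne a_t).
$$

For every $a$, including $a_t$, we then have

$$
r(t,a)+\gamma T_av(t)=\gamma v(t+1)+\alpha\nabla\Omega(p^t)^\top(e_a-e_{a_t}).
$$

This vector differs from $\alpha\nabla\Omega(p^t)$ by a constant. When $v$ is substituted into (3), the maximizer at $t$ is therefore $p^t$, and the maximum is $\gamma v(t+1)-\alpha\ell_t=v(t)$. At $K$ the maximum is zero because $\min\Omega=0$. Hence $V^\Omega=v$ and $\pi^\Omega(\cdot|t)=p^t$.

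Playing $a_0,a_1,\dots$ earns zero, so $V^*(0)\ge0$ and $D(0)\ge\sum_{t<K}\gamma^t\ell_t$. The policy $\pi^\Omega$ is at state $t<K$ at time $t$ with probability $m_t$, and it pays no penalty at $K$. Thus $Y(0)=\sum_{t<K}\gamma^tm_t\Omega(p^t)$.

By (13), $\mathcal E/\alpha$ is at least the $K$th partial sum of (14). Letting $K\to\infty$ completes the proof. ∎

### B. Closed Form for Sparse Markov Decision Processes

*Proof of Theorem 2.* Write $b=1/n$, so that $2h=1-b$. Expanding $\frac12\|e_a-u\|_2^2=h$ around $p$ gives

$$
\phi(m,p,a)=h-\tfrac12\|e_a-p\|_2^2-\tfrac m2\|p-u\|_2^2.
$$

For fixed $p_a=x$, both norms are smallest when the remaining mass is spread equally. Their squares are then $(1-x)^2/(2h)$ and $(x-b)^2/(2h)$. Consequently,

$$
(\mathcal Wf)(m)=\max_{0\le x\le1}\Big[h-\frac{(1-x)^2+m(x-b)^2}{4h}+\gamma f(mx)\Big].
$$

Let $\mathcal T$ be the operator on the right side of (7). As in Lemma 1, it is a monotone $\gamma$-contraction. It preserves nonnegativity, so $G\ge0$. The last display shows that $F=\frac h{1-\gamma}-\frac G{4h}$, which proves the equality in (8). The inequality follows from

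$$
G(1)\ge\min_x\big[(1-x)^2+(x-b)^2\big]=2h^2.
$$

Now assume $\gamma\ge\frac34+b$, and let $G_0(m)=\frac2\gamma m(1+b-m)$. Direct expansion gives

$$
(1-x)^2+m(x-b)^2+\gamma G_0(mx)=1+mb^2+(1-m)\big[(1+2m)x^2-2x\big]. \tag{15}
$$

Put $y=1+2m$. The last bracket is at least $-1/y$, so $(\mathcal TG_0)(m)\ge m(b^2+3/y)$. Since $G_0(m)=\frac m\gamma(3+2b-y)$, the inequality $\mathcal TG_0\ge G_0$ follows once we show

$$
\gamma b^2+\frac{3\gamma}y+y\ge3+2b.
$$

By the inequality of arithmetic and geometric means, $3\gamma/y+y\ge\sqrt{12\gamma}\ge\sqrt{9+12b}$. Moreover,

$$
3+2b-\sqrt{9+12b}=\frac{4b^2}{3+2b+\sqrt{9+12b}}\le\frac23b^2\le\gamma b^2.
$$

Hence $\mathcal TG_0\ge G_0$, and monotone iteration gives $G\ge\mathcal TG_0$. At $m=1$, the expression (15) equals $1+b^2$ for every $x$. Thus $G(1)\ge1+b^2$, and (8) yields

$$
\mathcal E_{\max}\le\frac{\alpha h}{1-\gamma}-\frac{\alpha(1+b^2)}{4h}=\frac{\alpha\gamma h}{1-\gamma}-\frac\alpha{n-1}=:\Lambda.
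$$

The hypothesis forces $n\ge5$ and $\gamma>\frac34$, so $\Lambda>0$.

To attain $\Lambda$, take three states and start at state $0$.

- At state $0$, the first action has reward zero and leads to state $1$. All other actions have reward $-\Lambda$ and lead to state $2$.
- State $1$ is absorbing. Its first action has reward zero and all others have reward $-\alpha$.
- State $2$ is absorbing with zero rewards.

Clearly $V^*=0$. By (5), the sparse policy is deterministic at state $1$ and uniform at state $2$. Hence $V^\Omega(1)=-\alpha h/(1-\gamma)$ and $V^\Omega(2)=0$, and

$$
-Q^\Omega(0,\cdot)=\Big(\Lambda+\frac\alpha{n-1},\Lambda,\dots,\Lambda\Big).
$$

The threshold in (5) is $\Lambda+\frac\alpha{n-1}$, so the first action has probability zero at state $0$. The return is $-\Lambda$, which proves (9). ∎

### C. Performance Error Bounds from Action Gaps

*Proof of Lemma 2.* By (2), $\pi^{sp}$ minimizes $\mathbb E_\pi[\Delta_v+\alpha\Omega^{sp}(\pi(\cdot|s))]$. Let $\pi'(\cdot|s)$ attain the minimum in $\psi(\Delta_v(s,\cdot))$. Since $\Omega^{sp}\ge0$,

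$$
d^\top v-J(\pi^{sp})\le\mathbb E_{\pi^{sp}}\big[\Delta_v+\alpha\Omega^{sp}(\pi^{sp}(\cdot|s))\big]\le\mathbb E_{\pi'}\big[\psi(\Delta_v(s,\cdot))\big].
$$

The last term is at most $\max_s\psi(\Delta_v(s,\cdot))/(1-\gamma)$. ∎

*Proof of Theorem 3.* The upper bound follows from Lemma 2 with $v=V^*$, because $\psi$ is symmetric and monotone.

For the lower bound, let $p$ and $\tau>0$ be given by (5) for the vector $\delta$. Since $p^\top\delta=\tau-\alpha\|p\|_2^2$,

$$
\psi(\delta)=\tau-\frac\alpha2\|p\|_2^2-\frac\alpha{2n}.
$$

Let $z_j=\frac12\min\{\delta_j,\tau\}=\frac12(\tau-\alpha p_j)$. The one-state MDP with rewards $-z_j$ has gaps $z_j\le\delta_j$, so it belongs to $\mathfrak M(\delta)$. Its sparse policy is $p'=(p+u)/2$, because $z+\alpha p'$ is a constant vector. Its loss per step is

$$
p'^\top z=\frac14\Big(2\tau-\alpha\|p\|_2^2-\frac\alpha n\Big)=\frac{\psi(\delta)}2. \tag{16}
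$$

Dividing by $1-\gamma$ proves the claim. ∎

### D. Comparison to Soft Markov Decision Processes

**Lemma 3.** For $\bar a\in[0,1]^k$ and $1\le j\le N$, at least $j^k$ actions $a\in\mathcal A_n$ satisfy $\|a-\bar a\|_\infty\le(j-\frac12)/N$.

*Proof.* In each coordinate, choose $j$ consecutive grid intervals whose union contains that coordinate of $\bar a$. Their centers are within $(j-\frac12)/N$ of it. Take the product of these sets of centers. ∎

*Proof of Theorem 4.* Let $\omega$ be a common modulus of continuity of the functions $\bar\Delta(s,\cdot)$ in the supremum norm. Apply Lemma 3 at an optimal action of each state, and use the uniform distribution on the resulting $j^k$ actions in (4). Lemma 2 with $v=\bar V$ gives

$$
0\le\mathcal E_n\le\bar{\mathcal E}_n\le\frac1{1-\gamma}\Big[\omega\Big(\frac jN\Big)+\frac\alpha{2j^k}\Big].
$$

With $j=\lceil\sqrt N\rceil$, the right side tends to zero.

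Up to a constant, the soft MDP subtracts $\alpha(\log n+\sum_ap_a\log p_a)$ from the reward. This term is nonnegative and vanishes at $u$. With this normalization, the soft optimal values and action values lie between $\min r/(1-\gamma)$ and $\max r/(1-\gamma)$. The softmax policy therefore gives every action probability at least $e^{-R/\alpha}/n$. Keeping only the first time step in (2), we obtain

$$
d^\top\bar V-J(\pi_n^{soft})\ge e^{-R/\alpha}\sum_sd(s)\,\frac1n\sum_{a\in\mathcal A_n}\bar\Delta(s,a).
$$

The Riemann sums converge to the stated integrals. The left side differs from $\mathcal E_n^{soft}$ by the discretization loss bounded in (11), which tends to zero. ∎

### E. Exact Rate, Limiting Policy and Supporting Set

Put $\kappa=k/\beta$ and $\epsilon=(\alpha/n)^\sigma$. Then $\sigma=1/(1+\kappa)$ and

$$
\frac1{n\epsilon^\kappa}=\frac\epsilon\alpha. \tag{17}
$$

We first analyze a single state $s$. Enumerate $\mathcal M(s)$ as $\bar a_1,\bar a_2,\dots$, and write $g_i$, $C_i$ and $\lambda_i$ for the corresponding objects.

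**Lemma 4.** Suppose Assumption 1 holds and $x_n\to x$ in $\mathbb R^{\mathcal S}$. For $a\in\mathcal A_n$, let

$$
z_n(a)=\bar\Delta(s,a)+\epsilon\gamma T_ax_n(s).
$$

Let $p_n$ be the minimizer in $\psi(z_n)$, let $\mu$ be the minimizer in $\Phi(x)(s)$, and put

$$
P=\sum_i\frac{\mu_i^{1+\sigma}}{(1+\sigma)(\sigma\lambda_i)^\sigma}.
$$

Then $p_n$ converges weakly to $\mu$, and

$$
\frac{\psi(z_n)}\epsilon\to\Phi(x)(s),\qquad
\frac{p_n^\top\bar\Delta(s,\cdot)}\epsilon\to(1-\sigma)P,\qquad
\frac\epsilon\alpha|\operatorname{supp}p_n|\to\sum_i\lambda_i^\sigma\Big(\frac{\mu_i}\sigma\Big)^{1-\sigma}.
$$

*Proof. Step 1: counting nearly optimal actions.* By Assumption 1, there are disjoint relatively open neighborhoods $\mathcal N_i$ of $\bar a_i$ on which $\bar\Delta(s,a)\ge c_0\|a-\bar a_i\|^\beta$ for some $c_0>0$. Outside their union, $\bar\Delta(s,\cdot)$ has a positive lower bound by compactness. For fixed $t$ and large $n$, every action with $\bar\Delta(s,a)\le\epsilon t$ is therefore within $O(\epsilon^{1/\beta})$ of some $\bar a_i$.

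Rescale by $y=(a-\bar a_i)/\epsilon^{1/\beta}$. On bounded subsets of $C_i$, the function $\bar\Delta/\epsilon$ converges uniformly to $g_i$. On such subsets, for large $n$, the grid becomes the intersection of $C_i$ with a translated cubic lattice. By (17), its cell volume is $\epsilon/\alpha$, which tends to zero.

By homogeneity, the set $\{y\in C_i:g_i(y)\le t\}$ is bounded, has volume $\lambda_it^\kappa$ and has a boundary of measure zero. Counting lattice points in the sets with levels $t\pm\eta$ and letting $\eta\to0$ gives

$$
\frac\epsilon\alpha\,\#\{a\in\mathcal A_n\cap\mathcal N_i:\bar\Delta(s,a)\le\epsilon t\}\to\lambda_it^\kappa\qquad(t\ge0). \tag{18}
$$

*Step 2: limits of sums.* Let $\xi_i=\gamma T_{\bar a_i}x(s)$. Take any convergent sequence $\tau_n\to\tau$ and put $t_i=(\tau-\xi_i)_+$.

The numbers $\gamma T_ax_n(s)$ are uniformly bounded. By Step 1, the actions with $z_n(a)<\epsilon\tau_n$ thus lie within $O(\epsilon^{1/\beta})$ of $\mathcal M(s)$. On these shrinking neighborhoods of $\bar a_i$, continuity of $T$ gives $\gamma T_ax_n(s)\to\xi_i$ uniformly.

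By (18), the normalized counting measures of the values $\bar\Delta/\epsilon$ converge weakly on bounded intervals to $\lambda_i\kappa t^{\kappa-1}dt$. Bounding $\tau_n-\gamma T_ax_n(s)$ between $\tau-\xi_i\pm\eta$ and letting $\eta\to0$, we obtain, for integers $j,l\ge0$,

$$
\frac\epsilon\alpha\sum_{a\in\mathcal A_n\cap\mathcal N_i}\Big(\frac{\bar\Delta(s,a)}\epsilon\Big)^l\Big(\tau_n-\frac{z_n(a)}\epsilon\Big)_+^j\to\lambda_i\int_0^{t_i}t^l(t_i-t)^j\kappa t^{\kappa-1}\,dt. \tag{19}
$$

Here $(\cdot)_+^0$ denotes the indicator of positivity. Actions outside $\bigcup_i\mathcal N_i$ contribute nothing for large $n$.

*Step 3: the threshold and the policy.* By (5), $p_n(a)=\frac\epsilon\alpha(\tau_n-z_n(a)/\epsilon)_+$, where $\tau_n$ now denotes the solution of $M_n(\tau_n)=1$ for

$$
M_n(c)=\frac\epsilon\alpha\sum_{a\in\mathcal A_n}\Big(c-\frac{z_n(a)}\epsilon\Big)_+.
$$

Applying (19) to a constant sequence with $(l,j)=(0,1)$ gives

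$$
M_n(c)\to M(c)=\sigma\sum_i\lambda_i(c-\xi_i)_+^{1/\sigma}.
$$

The equation $M(\tau)=1$ has a unique solution, near which $M$ is strictly increasing. Since each $M_n$ is nondecreasing, $\tau_n\to\tau$.

It follows that $p_n(\mathcal N_i)\to\mu_i':=\sigma\lambda_it_i^{1/\sigma}$, and these numbers sum to one. At $\mu'$, the $i$th partial derivative of the objective in (12) is

$$
\Big(\frac{\mu_i'}{\sigma\lambda_i}\Big)^\sigma+\xi_i=t_i+\xi_i.
$$

It equals $\tau$ when $\mu_i'>0$ and is at least $\tau$ otherwise. These are the KKT conditions of a strictly convex problem, so $\mu'=\mu$. As the support of $p_n$ shrinks to $\mathcal M(s)$, weak convergence follows. We also obtain $P=\sum_i\mu_it_i/(1+\sigma)$.

*Step 4: the remaining limits.* The cases $(l,j)=(1,1)$ and $(0,2)$ of (19) give

$$
\frac{p_n^\top\bar\Delta(s,\cdot)}\epsilon\to\sum_i\frac{\kappa\lambda_it_i^{\kappa+2}}{(\kappa+1)(\kappa+2)}=(1-\sigma)P,
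$$

$$
\frac{\alpha\|p_n\|_2^2}{2\epsilon}\to\sum_i\frac{\lambda_it_i^{\kappa+2}}{(\kappa+1)(\kappa+2)}=\sigma P.
$$

The constant term of the penalty is negligible, since $\alpha/(2n\epsilon)=\epsilon^\kappa/2\to0$. Adding the continuation term yields

$$
\psi(z_n)/\epsilon\to P+\sum_i\mu_i\xi_i=\Phi(x)(s).
$$

Finally, the case $(l,j)=(0,0)$ gives the limit for the support, because $\lambda_it_i^\kappa=\lambda_i^\sigma(\mu_i/\sigma)^{1-\sigma}$. ∎

*Proof of Theorem 5.* Define the $\gamma$-contraction

$$
\Phi_n(x)(s)=\epsilon^{-1}\psi\Big(\big(\bar\Delta(s,a)+\epsilon\gamma T_ax(s)\big)_{a\in\mathcal A_n}\Big).
$$

Let $V_n^\Omega$ solve (3) on $\mathcal A_n$, and put $w_n=(\bar V-V_n^\Omega)/\epsilon$. Subtracting (3) from $\bar V(s)$ shows that $w_n=\Phi_n(w_n)$, with minimizers $\pi_n^{sp}(\cdot|s)$.

Lemma 4, applied to the constant sequence $w$, gives $\Phi_n(w)\to\Phi(w)=w$. Hence

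$$
\|w_n-w\|_\infty\le\frac{\|\Phi_n(w)-w\|_\infty}{1-\gamma}\to0.
$$

We apply Lemma 4 again, now with $x_n=w_n$. This proves the second statement. It also proves the third, since $\alpha/\epsilon=\alpha^{1-\sigma}n^\sigma$.

Let $P(s)$ be the quantity $P$ of Lemma 4 at state $s$ with $x=w$, and let $\zeta_n(s)=\sum_a\pi_n^{sp}(a|s)\bar\Delta(s,a)$. Then $\zeta_n/\epsilon\to(1-\sigma)P$. Weak convergence gives $T_{\pi_n^{sp}}\to T_{\pi^\infty}$, and (12) gives $w=P+\gamma T_{\pi^\infty}w$. By (2),

$$
\frac{\bar{\mathcal E}_n}\epsilon=d^\top(I-\gamma T_{\pi_n^{sp}})^{-1}\frac{\zeta_n}\epsilon\to(1-\sigma)\,d^\top(I-\gamma T_{\pi^\infty})^{-1}P=(1-\sigma)\,d^\top w.
$$

By (11), $\bar{\mathcal E}_n-\mathcal E_n=O(n^{-\beta/k})=o(\epsilon)$. This proves the first statement. ∎

### F. Uniform Error Bounds

*Proof of Theorem 6.* Let $\delta^n=(L\|a\|_\infty^\beta)_{a\in\mathcal A_n}$. The one-state problem with reward $-L\|a\|_\infty^\beta$ satisfies Assumption 1 with $\bar a=0$ and $\lambda=L^{-\kappa}$. Lemma 4 with $x_n=0$ gives

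$$
\frac{\psi(\delta^n)}{1-\gamma}\sim B_n. \tag{20}
$$

Throughout the class, (11) gives $0\le\bar{\mathcal E}_n-\mathcal E_n\le L(2N)^{-\beta}/(1-\gamma)=o(B_n)$. It therefore suffices to bound the supremum of $\bar{\mathcal E}_n$.

*Upper bound.* In increasing order, the entries of $\delta^n$ with ranks $(j-1)^k+1,\dots,j^k$ equal $L((j-\frac12)/N)^\beta$. By Lemma 3, at every state of a problem in $\mathfrak C(\beta,L)$, the sorted values of $\bar\Delta(s,\cdot)$ on $\mathcal A_n$ are at most the sorted entries of $\delta^n$. Lemma 2 gives $\bar{\mathcal E}_n\le\psi(\delta^n)/(1-\gamma)$, and (20) applies.

*Lower bound with factor $\frac12$.* Let $\tau>0$ be the threshold in (5) for $\delta^n$. The one-state problem with reward $-\frac12\min\{L\|a\|_\infty^\beta,\tau\}$ belongs to the class and has $\bar V=0$. The calculation of (16) does not use $\delta_1=0$, so this problem has $\bar{\mathcal E}_n=\psi(\delta^n)/(2(1-\gamma))$.

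*Lower bound with factor $\gamma$.* Put

$$
\Lambda_n=\frac{\gamma\psi(\delta^n)}{1-\gamma}>0,\qquad z(a)=\min\{L\|a\|_\infty^\beta,\Lambda_n\}.
$$

Take three states and start at state $0$.

- At state $0$, action $a$ has reward $-z(a)$. It leads to state $2$ with probability $z(a)/\Lambda_n$ and to state $1$ otherwise.
- State $1$ is absorbing with reward $-L\|a\|_\infty^\beta$.
- State $2$ is absorbing with zero rewards.

The action $a=0$ earns zero everywhere and no reward is positive. Thus $\bar V=0$, and the problem belongs to $\mathfrak C(\beta,L)$.

On $\mathcal A_n$ we have $\gamma V^\Omega(1)=-\Lambda_n$ and $V^\Omega(2)=0$. Therefore, for every $a$,

$$
Q^\Omega(0,a)=-z(a)-\Big(1-\frac{z(a)}{\Lambda_n}\Big)\Lambda_n=-\Lambda_n,
$$

and the sparse policy is uniform at state $0$. Since $\Lambda_n\to0$, the fraction of grid actions with $z(a)<\Lambda_n$ tends to zero. Consequently,

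$$
\bar{\mathcal E}_n\ge\frac1n\sum_{a\in\mathcal A_n}z(a)=(1-o(1))\Lambda_n=(\gamma-o(1))B_n.\qquad∎
$$

## References

[1] K. Lee, S. Choi, and S. Oh, "Sparse Markov decision processes with causal sparse Tsallis entropy regularization for reinforcement learning," arXiv:1709.06293, 2017.

[2] A. Martins and R. Astudillo, "From softmax to sparsemax: A sparse model of attention and multi-label classification," in *Proc. International Conference on Machine Learning*, 2016, pp. 1614–1623.

[3] Y. Chow, O. Nachum, and M. Ghavamzadeh, "Path consistency learning in Tsallis entropy regularized MDPs," in *Proc. International Conference on Machine Learning*, 2018, pp. 979–988.

[4] K. Lee, S. Kim, S. Lim, S. Choi, and S. Oh, "Tsallis reinforcement learning: A unified framework for maximum entropy reinforcement learning," arXiv:1902.00137, 2019.

[5] M. Geist, B. Scherrer, and O. Pietquin, "A theory of regularized Markov decision processes," in *Proc. International Conference on Machine Learning*, 2019.

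[6] X. Li, W. Yang, and Z. Zhang, "A regularized approach to sparse optimal policy in reinforcement learning," arXiv:1903.00725, 2019.

[7] J. Müller and S. Cayci, "Optimal rates of convergence for entropy regularization in discounted Markov decision processes," arXiv:2406.04163, 2024.

[8] S. Mohammadpour, E. Frejinger, and P.-L. Bacon, "Decoupling regularization from the action space," in *Proc. International Conference on Learning Representations*, 2024.

[9] S. Eckstein and M. Nutz, "Convergence rates for regularized optimal transport via quantization," arXiv:2208.14391, 2022.

[10] A. Garriz-Molina, A. González-Sanz, and G. Mordant, "Infinitesimal behavior of quadratically regularized optimal transport and its relation with the porous medium equation," arXiv:2407.21528, 2024.

[11] C. Cardoso-Perelló, A. González-Sanz, and M. Nutz, "Sharp asymptotics for regularized optimal transport," arXiv:2607.18191, 2026.

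[12] C.-R. Hwang, "Laplace's method revisited: Weak convergence of probability measures," *Annals of Probability*, vol. 8, no. 6, pp. 1177–1182, 1980.
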